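\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\{#1\}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ls}{\lambda^\star}
\newcommand{\bonus}{\mathrm{Bonus}}

\title{Budgeted Online Influence Maximization by Self-Bounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the logarithmic regret bound of
Perrault, Healey, Wen and Valko for budgeted online influence maximization.
The regret is bounded from above and from below in terms of the same
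observation counts, and the Cauchy--Schwarz inequality eliminates the counts.
No sampling threshold, reverse amortization or case analysis is needed. Our
bound holds at every budget, with explicit constants. For unknown costs, we
recover the published asymptotic statement and show that one of its exponents
must be corrected in a finite-budget version. The method also covers the
cardinality-constraint setting and the three refined policies of the same paper.
\end{abstract}

\section{Introduction}

A company that advertises on a social network pays a few users to promote its
product and relies on word of mouth for the rest. It seldom knows how likely
each user is to convince the next, so it has to learn from its own campaigns,
all paid from one budget. \citet{phwv} formalized this as \emph{budgeted online
influence maximization} (OIM). Their main result, Theorem~1 of that paper, says
that an optimistic policy called \textsc{boim-cucb} has regret logarithmic in
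the budget. We give a simpler proof.

Such bounds are usually proved by fixing, for each unknown parameter, a number
of observations after which it stops contributing to the regret. This is awkward
in a combinatorial problem, where many small errors can add up to a large one.
We never fix such a number. Let $X$ be the regret of the rounds with a positive
gap, and let $v_i$ be the expected number of \emph{these} rounds in which node
$i$ is observed. The $k$th observation comes with a confidence width of order
$1/\sqrt k$, so $X$ is at most a weighted sum of the $\sqrt{v_i}$. Each of these
rounds costs at least the gap of any node it observes, so $X$ is at least a
weighted sum of the $v_i$. For a budget $B$, the two facts force
$X^2\le \cO(\log B)\,X$.

\subsection{Related work on IM}

Offline influence maximization (IM) goes back to \citet{kempe}, who combined
submodularity of the spread with Monte Carlo estimation and the greedy algorithm
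of \citet{nemhauser}. \citet{phwv} extended the $1-1/e$ guarantee to the ratio of
spread to cost, by interpolating between two greedy solutions. We write their
argument as a differential inequality, in the spirit of \citet{wolsey}.
Smoothness of the spread in the edge weights is due to \citet{wen} and
\citet{wangchen}. We prove it by the coupling behind Proposition~5 of
\citet{phwv}.

\subsection{Related work on OIM and gap dependent bounds}

For semi-bandits, \citet{kveton} control accumulated errors through an infinite
sequence of cases. \citet{wangchen} replace the cases by \emph{reverse
amortization}, which charges the errors of well-sampled arms to the arms below a
gap dependent threshold. They treat OIM by grouping triggering probabilities into
dyadic bins. \citet{phwv} avoid the bins by replacing a triggering probability
with its indicator inside an expectation. \citet{liu23} develop this step under
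the name \emph{triggering probability equivalence}, and we use it too. Combined
with reverse amortization, it gives the simplest earlier proof that we know.

Bounding regret by a function of itself is the \emph{self-bounding} technique of
the best-of-both-worlds literature, where it is applied to mirror descent and
regularized-leader policies \citep{weiluo,zlw,zs}. Summing confidence widths over
bad rounds only is also known. \citet{yang} and \citet{he} do so in reinforcement
learning for each dyadic range of gaps, and \citet{gutowski} for each stage of a
greedy slate. These three bounds are stated in terms of one minimal gap. We
combine the two ideas, which keeps a separate gap for each node and needs no
ranges.

\subsection{Our contributions}

We prove Theorem~1 of \citet{phwv} for the same policy, model and gaps. Their
proof splits the rounds according to whether cost errors or weight errors
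dominate, applies reverse amortization, and leaves the two resulting sums to the
standard semi-bandit analysis. It also imports a smoothness inequality and a
bound on the random horizon. Here, two inequalities, \eqref{eq:upper} and
\eqref{eq:lower}, replace the split, the amortization and both sums. The
supporting facts take a paragraph each. The complete proof is in
Appendices~\ref{app:budget}--\ref{app:greedy}, and uses nothing beyond elementary
probability and Hoeffding's inequality.

There is one difference in the statements. For unknown costs, the published
$\cO(\cdot)$ bound contains the optimal ratio $\ls$ where our finite-budget bound
contains $(\ls)^2$. Section~\ref{sec:power} derives the published form as
$B\to\infty$, and shows that it is false as a bound uniform in the instance and
the budget.

Section~\ref{sec:refined}, which the main proof does not use, applies the method
to the policies of their Theorems~2--4.

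\section{Problem definition}

Let $G=(V,E)$ be a directed graph with $n$ nodes and no self-loops, and let $d_i$
be the out-degree of $i$. In the \emph{independent cascade} (IC) model with
weights $\bw\in[0,1]^E$, each edge $ij$ is live independently with probability
$w_{ij}$. Let $A(S;\bw)$ be the random set of nodes reachable from $S\subset V$
along live edges, $S$ included, and put
\[
p_i(S;\bw)\triangleq\Prb[i\in A(S;\bw)],\qquad
\sigma(S;\bw)\triangleq\E|A(S;\bw)|.
\]
For a cost vector $\bc\in[0,1]^{V\cup\{0\}}$, write
$c(S)\triangleq c_0+\sum_{i\in S}c_i$. Coordinate $0$ is a fixed cost per round.

\subsection{Budgeted online influence maximization}

In round $t$, the agent picks a seed set $S_t$. Then live edges and a cost vector
$\mathbf C_t\in[0,1]^{V\cup\{0\}}$ are drawn from a fixed joint law, independently
of the past. The edges follow the IC model with unknown weights $\bw^\star$. The
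costs have mean $\bc^\star$, with $c_0^\star>0$, and may depend on each other and
on the edges. We omit $\bw^\star$ from $p_i$ and $\sigma$.

Let $A_t$ be the set reached from $S_t$. The agent pays $C_t(S_t)$ and earns
$|A_t|$. It observes $C_{i,t}$ for $i\in S_t\cup\{0\}$, and the state of each edge
$ij$ with $i\in A_t$. If $\tau$ is the first round in which the total payment
exceeds $B$, the value of the policy $\pi$ is
$F_B(\pi)\triangleq\E\sum_{t<\tau}|A_t|$.

For the analysis, we let the policy run on after $\tau$. We denote by $\cF_t$ the
history up to and including the choice of $S_t$, so that $\{t\le\tau\}\in\cF_t$.

\subsection{Performance metric}

Fix $\varepsilon>0$ with $\alpha\triangleq1-1/e-\varepsilon>0$, and let
$F_B^\star\triangleq\sup_\pi F_B(\pi)$. The approximation regret is
$R_{B,\varepsilon}(\pi)\triangleq\alpha F_B^\star-F_B(\pi)$. Define
\[
\ls\triangleq\max_{S\subset V}\frac{\sigma(S)}{c^\star(S)},\qquad
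\Delta(S)\triangleq\alpha\ls c^\star(S)-\sigma(S),\qquad
D\triangleq\ls(n+1),\qquad
T_B\triangleq\frac{B+n+1}{c_0^\star}.
\]
Every gap $\Delta(S)$ is at most $D$, and taking $S=V$ shows that $n\le D$. The
following version of Proposition~1 of \citet{phwv} is proved in
Appendix~\ref{app:budget}.

\begin{proposition}\label{prop:budget}
We have $F_B^\star\ge\ls B-n$, and every policy $\pi$ satisfies
\[
\E\tau\le T_B,\qquad
\Big|R_{B,\varepsilon}(\pi)-\E\sum_{t\le\tau}\Delta(S_t)\Big|\le2D.
\]
\end{proposition}

\section{Algorithm for IC with edge level semi-bandit feedback}

\subsection{Algorithm design}

We recall \textsc{boim-cucb}. Let $N^\oplus_{i,t}$ count the rounds $s<t$ with
$i\in A_s$, and $N^\ominus_{i,t}$ those with $i\in S_s\cup\{0\}$. Let $\bar\bw_t$
and $\bar\bc_t$ be the empirical means of the observations made before round $t$.
The optimistic estimates are
\[
w_{ij,t}\triangleq1\wedge\Big(\bar w_{ij,t}+\sqrt{1.5\log t/N^\oplus_{i,t}}\Big),
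\qquad
c_{i,t}\triangleq0\vee\Big(\bar c_{i,t}-\sqrt{1.5\log t/N^\ominus_{i,t}}\Big),
\]
with $w_{ij,t}=1$ or $c_{i,t}=0$ when the counter is zero. For known costs,
$\bc_t=\bc^\star$. The policy plays a nonempty set $S_t$, returned by an oracle,
such that
\begin{equation}\label{eq:oracle}
\frac{\sigma(S_t;\bw_t)}{c_t(S_t)}\ge
\alpha\max_{S\subset V}\frac{\sigma(S;\bw_t)}{c_t(S)}
\end{equation}
with probability at least $1-1/(t\log^2t)$, for $t\ge2$. Here the empty set has
ratio $0$, and a nonempty set of zero cost has ratio $+\infty$.

\subsection{Greedy for ratio maximization}

The oracle of \textsc{boim-cucb} is \textsc{greedy}. Given a set function $f$ and
costs $\bc$, it builds a chain $\emptyset=P_0\subset\dots\subset P_n=V$. It adds
the nodes of zero cost first, and then always a node with the largest marginal
gain per unit cost. It returns a set $P_k$ that maximizes $f(P_k)/c(P_k)$.

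\begin{proposition}\label{prop:greedy}
Run with $\sigma(\cdot\,;\bw_t)$ and $\bc_t$, \textsc{greedy} satisfies
\eqref{eq:oracle} with factor $\alpha+\varepsilon$. If the spread is replaced by
its average over $\lceil2n^2\varepsilon^{-2}\log(2^{n+1}t^2)\rceil$ sampled
graphs, it satisfies \eqref{eq:oracle} with factor $\alpha+\varepsilon/e$, with
probability at least $1-t^{-2}$.
\end{proposition}

The proof is in Appendix~\ref{app:greedy}. Since $\log^2t\le t$, both versions
are valid oracles.

\subsection{Regret bound for \textsc{boim-cucb}}

The analysis needs one property of the diffusion, proved in
Appendix~\ref{app:smooth}.

\begin{proposition}\label{prop:smooth}
The spread is nondecreasing in $\bw$. For all $S,\bw,\bw'$ and all
$h:2^V\to[0,1]$,
\[
\big|\E h(A(S;\bw'))-\E h(A(S;\bw))\big|\le
\sum_{ij\in E}p_i(S;\bw)\,|w'_{ij}-w_{ij}|.
\]
\end{proposition}

Following \citet{phwv}, who write $\Delta_{i,\min}$ for $\Delta_i$, let
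\[
\Delta_i\triangleq\min_{S:\ p_i(S)>0,\ \Delta(S)>0}\Delta(S),\qquad
p_{i,\max}\triangleq\max_{S:\ p_i(S)>0}\ \sum_{k\in V}d_kp_k(S),
\]
with $\min\emptyset=\infty$.

\begin{theorem}\label{thm:main}
Let $\pi$ be \textsc{boim-cucb} with any oracle as in \eqref{eq:oracle}, and let
$L\triangleq1+6\log T_B$. For every $B>0$,
\[
R_{B,\varepsilon}(\pi)\le
8L\sum_{i\in V}\frac{4n(\ls)^2+n^2d_i\,p_{i,\max}}{\Delta_i}+2D(|E|+n+4).
\]
If the costs are known, the term $4n(\ls)^2$ can be deleted.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It is valid for any $\alpha\in(0,1]$,
and takes no credit for rounds with a negative gap.

\begin{remark}
For $T$ rounds under a cardinality constraint, the gap is
$\alpha\max_{S'}\sigma(S')-\sigma(S)$, and all maxima and minima range over
feasible sets. The same proof, with $\tau=T$ and no cost terms, bounds the regret
by $8(1+6\log T)\sum_in^2d_ip_{i,\max}/\Delta_i+\cO(n|E|+n)$.
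\end{remark}

\subsection{The exponent of $\ls$}\label{sec:power}

For known costs, Theorem~\ref{thm:main} is the published bound with its constants
made explicit. For unknown costs, the published bound is
\begin{equation}\label{eq:printed}
R_{B,\varepsilon}(\pi)=\cO\Big(\log B\sum_{i\in V}
\frac{n\ls+n^2d_i\,p_{i,\max}}{\Delta_i}\Big).
\end{equation}
If the hidden constant may depend on $\ls$, this is immediate from
Theorem~\ref{thm:main}. The next result, proved in Appendix~\ref{app:power},
settles what happens when the constant must be absolute.

\begin{proposition}\label{prop:power}
\begin{enumerate}
\item[(a)] With either oracle of Proposition~\ref{prop:greedy}, or any oracle
whose factor exceeds $\alpha$, \eqref{eq:printed} holds on every instance as
$B\to\infty$, with an absolute constant.
\item[(b)] No absolute constant makes \eqref{eq:printed} valid for all instances
and all $B\ge2$, even for exact \textsc{greedy} and with an additive term
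$\cO(D(|E|+n))$.
\item[(c)] For an oracle known only to satisfy \eqref{eq:oracle}, no absolute
constant makes \eqref{eq:printed} valid even as $B\to\infty$.
\end{enumerate}
\end{proposition}

Part~(a) is the published asymptotic statement. It holds because \textsc{greedy}
eventually beats the benchmark $\alpha F_B^\star$. The examples for (b) and (c)
have regret quadratic in $\ls$, so the square in Theorem~\ref{thm:main} is
necessary.

\section{More refined optimistic spreads}\label{sec:refined}

Assume $E\ne\emptyset$, and put
$\delta(t)\triangleq2\log t+2(|E|+2)\log\log t+1$ for $t\ge3$. The choices made in
the first two rounds will not matter. In round $t$, omitting terms with a zero
counter, let
\[
\beta(S;\bw)\triangleq
\sqrt{\delta(t)\sum_{i\in V}\frac{d_i\,p_i(S;\bw)^2}{N^\oplus_{i,t}}},\qquad
\gamma(A)\triangleq\sqrt{\delta(t)\sum_{i\in A}\frac{d_i}{N^\oplus_{i,t}}}.
\]
\citet{phwv} analyze three bonuses. We list them with the constants $q$ and $b_i$
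used below, where $m\le n$ is any bound on the size of the selected sets.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c}
r&\bonus_r(S)&q&b_i\\\hline
5&n\sqrt{\delta(t)|E|\sum_{j\in S}(1\wedge8/N^\ominus_{j,t})}&1&n^2|E|\\
1&n\sum_{j\in S}\beta(\{j\};\bar\bw_t)&|E|&m^2n^2d_i\\
4&n\,\E\gamma(A(S;\bar\bw_t))&|E|&n^2d_i
\end{array}
\]
The last expectation is over the cascade only. Let
$f_r\triangleq\sigma(\cdot\,;\bar\bw_t)+\bonus_r$. The policy
\textsc{boim-cucb}$_r$ keeps the set $S$ proposed by \textsc{boim-cucb} if
$\sigma(S;\bw_t)\le f_r(S)$. Otherwise it calls the oracle on $f_r$, for which we
assume the guarantee \eqref{eq:oracle}, as they do. Finally, if some node has
$N^\oplus_{j,t}\le q\delta(t)$ (with strict inequality for $r=5$), one such node
is included in the set. We call such a round \emph{forced}.

\begin{theorem}\label{thm:refined}
Let $\pi$ be \textsc{boim-cucb}$_r$, let $\nu$ be the number of nodes with
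$b_i>0$, and let $\delta_B\triangleq\delta(T_B+2)$. Then
\[
R_{B,\varepsilon}(\pi)\le\sum_{i\in V}
\frac{64\,m(\ls)^2L+288\,b_i\delta_B\log(16\nu)}{\Delta_i}
+Dnq\delta_B+\cO(Dn^2).
\]
\end{theorem}

The proof is in Appendix~\ref{app:refined}. We have $\delta_B\sim2\log B$ and
$\nu\le n$, and also $\nu\le|E|$ for $r=1,4$. Hence the cases $r=5,1,4$ give
Theorems~2, 3 and~4 of \citet{phwv}, with $(\ls)^2$ in the cost term as above, and
with one logarithm of the graph size in place of its square. The saving of this
logarithm is due to \citet{liu22}.

\section{Discussion and future work}

Counting only the observations made in rounds with a positive gap turns the usual
square-root estimate into a logarithmic one. The counting step does not use the
graph, so it is a natural tool for other optimistic policies with triggered
feedback. We have not addressed the optimal dependence on $n$ and $|E|$. It would
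be interesting to know whether the variance-adaptive policy of \citet{liu22} has
an equally short analysis under a total budget.

\appendix

\section{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

\begin{proof}
Since $\{t\le\tau\}\in\cF_t$, conditioning each term on $\cF_t$ gives
\[
\kappa\triangleq\E\sum_{t\le\tau}c^\star(S_t)=\E\sum_{t\le\tau}C_t(S_t)\le B+n+1,
\qquad
\rho\triangleq\E\sum_{t\le\tau}\sigma(S_t)=\E\sum_{t\le\tau}|A_t|.
\]
As $c_0^\star\E\tau\le\kappa$, we get $\E\tau\le T_B$. So $\tau$ is almost surely
finite, $\kappa\ge B$, and $0\le\rho-F_B(\pi)\le n$. Next, $\rho\le\ls\kappa$ for
every policy, with equality for one that always plays a set of ratio $\ls$.
Therefore $\ls B-n\le F_B^\star\le\ls B+D$. It follows that
\[
R_{B,\varepsilon}(\pi)-\E\sum_{t\le\tau}\Delta(S_t)
=\alpha(F_B^\star-\ls\kappa)+(\rho-F_B(\pi))
\]
has absolute value at most $D+n\le2D$.
\end{proof}

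\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Good rounds.}
Call round $t$ \emph{good} if \eqref{eq:oracle} holds and every empirical mean
with counter $N\ge1$ is within $\sqrt{1.5\log t/N}$ of the true mean. This event
is in $\cF_t$. Whether a cost is observed is decided before it is drawn, and
whether $i\in A_t$ does not depend on the edges out of $i$. So the successive
observations of each parameter form an initial segment of an i.i.d.\ sequence
with the right mean. An average of $N$ independent $[0,1]$ variables deviates
from its mean by more than $x$ with probability at most $2e^{-2Nx^2}$
\citep{hoeffding}. By a union bound over the parameters and over $N<t$, the
expected number of rounds that are not good is at most
\[
\sum_{t\ge2}\frac{2(|E|+n+1)}{t^2}+2+\sum_{t\ge3}\frac1{t\log^2t}\le2(|E|+n+3).
\]
Let $\cT$ be the set of good rounds $t\le\tau$ with $\Delta(S_t)>0$, and let
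$X\triangleq\E\sum_{t\in\cT}\Delta(S_t)$. By Proposition~\ref{prop:budget}, $X$
is finite and
\begin{equation}\label{eq:reduce}
R_{B,\varepsilon}(\pi)\le X+2D(|E|+n+4).
\end{equation}

\textbf{One round.}
Let $L_t\triangleq1+6\log t$. In a good round, $\bw_t\ge\bw^\star$ and
$\bc_t\le\bc^\star$, so \eqref{eq:oracle} gives
$\sigma(S_t;\bw_t)\ge\alpha\ls c_t(S_t)$. An optimistic estimate with counter $N$
is off by at most $1\wedge\sqrt{6\log t/N}\le\sqrt{L_t/(N+1)}$, and the last bound
also holds for $N=0$. The fixed cost has the largest counter and
$S_t\ne\emptyset$, so its bound is at most that of some seed. Using
Proposition~\ref{prop:smooth} with $h(A)=|A|/n$, we obtain
\begin{align}
\Delta(S_t)&\le\ls\big(c^\star(S_t)-c_t(S_t)\big)+\sigma(S_t;\bw_t)-\sigma(S_t)
\nonumber\\
&\le\sqrt{L_t}\sum_{i\in V}\Bigg(
\frac{2\ls\,\II{i\in S_t}}{\sqrt{N^\ominus_{i,t}+1}}
+\frac{nd_i\,p_i(S_t)}{\sqrt{N^\oplus_{i,t}+1}}\Bigg).\label{eq:round}
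\end{align}

\textbf{Self-bounding.}
Because $\{t\in\cT\}\in\cF_t$, we may exchange $p_i(S_t)$ and $\II{i\in A_t}$ in
the expected sums over $\cT$ below. Put
\[
u_i\triangleq\E\sum_{t\in\cT}\II{i\in S_t},\qquad
v_i\triangleq\E\sum_{t\in\cT}\II{i\in A_t}=\E\sum_{t\in\cT}p_i(S_t).
\]
Nodes with $\Delta_i=\infty$ have $u_i=v_i=0$. We omit them, and we omit terms
with a factor $d_i=0$.

Suppose that $M$ rounds of $\cT$ have $i\in A_t$. In the $k$th of them,
$N^\oplus_{i,t}+1\ge k$. Their widths $\sqrt{L_t/(N^\oplus_{i,t}+1)}$ therefore sum
to at most $2\sqrt{L_\tau M}$. The expectation of this is at most
$2\sqrt{\E L_\tau\,\E M}\le2\sqrt{Lv_i}$, since $\E\tau\le T_B$ and the logarithm
is concave. The same holds for the seeds, so summing \eqref{eq:round} over $\cT$
gives
\begin{equation}\label{eq:upper}
X\le2\sqrt L\sum_i\big(2\ls\sqrt{u_i}+nd_i\sqrt{v_i}\big).
\end{equation}

In the other direction, if $\Delta(S)>0$ and $p_i(S)>0$, then
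$\Delta_i\le\Delta(S)$ and $p_{i,\max}\ge\sum_kd_kp_k(S)$. Hence
$\sum_i\Delta_i\big(\II{i\in S}/n+d_ip_i(S)/p_{i,\max}\big)\le2\Delta(S)$, and
summing over $\cT$ gives
\begin{equation}\label{eq:lower}
\sum_i\Big(\frac{\Delta_iu_i}{n}+\frac{\Delta_id_iv_i}{p_{i,\max}}\Big)\le2X.
\end{equation}

By \eqref{eq:upper}, the Cauchy--Schwarz inequality and \eqref{eq:lower},
\[
X^2\le4L\cdot\sum_i\frac{4n(\ls)^2+n^2d_i\,p_{i,\max}}{\Delta_i}\cdot2X.
\]
Cancelling $X$ and using \eqref{eq:reduce} proves the theorem. For known costs,
the terms with $\ls$ are absent from \eqref{eq:round} onward.
\end{proof}

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

\begin{proof}
Take independent uniform variables $U_{ij}$ on $[0,1]$. Declare $ij$ live in a
first graph if $U_{ij}\le w_{ij}$, and in a second if $U_{ij}\le w'_{ij}$. Let $A$
and $A'$ be the sets reached from $S$. If $\bw\le\bw'$, then $A\subset A'$, which
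proves monotonicity. In general, $A=A'$ unless the graphs disagree on some edge
$ij$ with $i\in A$. The event $\{i\in A\}$ is independent of $U_{ij}$, because a
shortest path to $i$ uses no edge out of $i$. Thus
$\Prb[A\ne A']\le\sum_{ij\in E}p_i(S;\bw)|w'_{ij}-w_{ij}|$.
\end{proof}

\section{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}

\begin{proof}
Let $f$ be the exact or sampled spread. It is an average of coverage functions,
hence monotone and submodular. It is at least $1$ on nonempty sets, so the output
is nonempty. Let $\mu$ be the ratio of the output, which we may assume finite.
Starting from the set $P_k$ of all zero-cost nodes, interpolate the points
$(c(P_k)-c_0,f(P_k))$ by a piecewise linear function $g$. Then
$g(u)\le\mu(c_0+u)$, since this holds at the breakpoints.

Fix $S$ and let $x\triangleq c(S)-c_0$. If $x=0$, then $f(S)\le g(0)$. Otherwise,
on the segment that starts at $P_k$, submodularity and the greedy rule give
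\[
f(S)\le f(P_k)+\sum_{i\in S\setminus P_k}\big(f(P_k\cup\{i\})-f(P_k)\big)
\le g(u)+xg'(u).
\]
So $e^{u/x}(f(S)-g(u))$ is nonincreasing. In both cases,
$(1-1/e)f(S)\le g(x)\le\mu\,c(S)$. This proves the exact case.

In the sampled case, Hoeffding's inequality and a union bound show that, with
probability at least $1-t^{-2}$, all $2^n$ values of $f$ are within
$\varepsilon/2$ of the spread. Nonempty sets have spread at least $1$, so the
relative error is at most $\varepsilon/2$. The factor is then at least
$(1-1/e)\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge(1-1/e)(1-\varepsilon)
=\alpha+\varepsilon/e$.
\end{proof}

\section{Proof of Proposition~\ref{prop:power}}\label{app:power}

\begin{proof}
(a) Apply Theorem~\ref{thm:main} with the oracle's factor $\alpha'>\alpha$. On a
fixed instance, it gives $\alpha'F_B^\star-F_B(\pi)=\cO(\log B)$. By
Proposition~\ref{prop:budget},
$R_{B,\varepsilon}(\pi)\le\cO(\log B)-(\alpha'-\alpha)(\ls B-n)$, which is
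negative for all large $B$.

For (b) and (c), take $\alpha=1/2$, three isolated nodes, an integer $k\ge2$, and
deterministic costs $(c_0^\star,c_1^\star,c_2^\star,c_3^\star)
=(\frac1{3k},0,0,\frac1k)$, unknown to the agent. Then $\ls=6k$ and $D=24k$. The
gap is $4-|S|$ if $3\in S$, and $1-|S|$ otherwise. So every $\Delta_i$ equals $1$,
and the expression inside \eqref{eq:printed} is $54k\log B$.

(b) For $2\le t\le k^2+1$, every confidence radius is at least $1/k$. Hence
$\bc_t=0$ in the first $k^2+1$ rounds. With any fixed rule for ties,
\textsc{greedy} returns the same nonempty set in all of them, and we place the
costly node $3$ in that set. For $B=4k/3$ we get $\tau=k^2+1$, and
Proposition~\ref{prop:budget} gives $R_{B,\varepsilon}(\pi)\ge k^2-48k$. This is
not $\cO(k\log k)$.

(c) The optimistic ratio is maximized by $V$ or by $\{1,2\}$. Let the oracle
return $V$ when it is a maximizer, and $\{1\}$ otherwise. This satisfies
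\eqref{eq:oracle}, and the two sets have gaps $1$ and $0$. Whenever
$N^\ominus_{3,t}\le1.5k^2\log t$, we have $c_{3,t}=0$ and $V$ is played. So $V$ is
played either in every round of $[\tau/2,\tau]$, or at least
$1.5k^2\log(\tau/2)$ times. Since $\tau\ge3kB/4$, Proposition~\ref{prop:budget}
gives $R_{B,\varepsilon}(\pi)\ge k^2\log B$ for all large $B$, and $k$ is
arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:refined}}\label{app:refined}

\subsection{Preliminaries}

Fix $t\ge e^6$, and write $N_i=N^\oplus_{i,t}$ and
$z_{ij}=\bar w_{ij,t}-w^\star_{ij}$. We need two concentration bounds.

The first is a confidence ellipsoid of the kind used by \citet{magureanu} and
\citet{degenne}. With probability at least $1-t^{-7/4}$,
\begin{equation}\label{eq:ellipsoid}
Q\triangleq\sum_{ij\in E}N_iz_{ij}^2\le\delta(t).
\end{equation}
To see this, reveal the observed edges of each round one at a time, each after
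its tail has been reached. Each revealed state $W$ is a fresh Bernoulli variable,
and $\E e^{\theta(W-\E W)}\le e^{\theta^2/8}$ \citep{hoeffding}. So
$\Phi(\theta)\triangleq\sum_{ij}N_i(\theta_{ij}z_{ij}-\theta_{ij}^2/8)$ satisfies
$\E e^{\Phi(\theta)}\le1$ for each fixed $\theta\in\mathbb R^E$. Let $\Theta$
consist of $0$ and the numbers $\pm e^{-k}$ for integers $0\le k\le\frac12\log t$.
If $N_iz_{ij}^2>1$, then $t^{-1/2}<|z_{ij}|\le1$, so some $\theta_{ij}\in\Theta$
has $\theta_{ij}/z_{ij}\in[1,e]$. Its term in $\Phi$ is at least
$\frac78N_iz_{ij}^2$. Taking $\theta_{ij}=0$ on the other edges shows that
$\max_{\Theta^E}\Phi\ge\frac78(Q-|E|)$. Markov's inequality and a union bound give
\[
\Prb[Q>\delta(t)]\le
\Big(\frac{e^{7/8}(3+\log t)}{(\log t)^{7/4}}\Big)^{|E|}t^{-7/4}\le t^{-7/4}.
\]

The second is the counter comparison of \citet[Proposition~3]{phwv}. With
probability at least $1-n^2t^{-5}$,
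\begin{equation}\label{eq:counters}
N^\ominus_{j,t}\,p_i(\{j\})\le8\,(N_i\vee\delta(t))\qquad\text{for all }i,j\in V.
\end{equation}
Indeed, let $p=p_i(\{j\})$. Among the first $s$ rounds with seed $j$, the number
in which $j$ reaches $i$ is binomial with mean $sp$, after padding with
independent trials if needed. By the Chernoff bound, it is below $sp/8$ with
probability at most $e^{-(7/8)^2sp/2}$. This is at most $t^{-6}$ when
$sp>8\delta(t)$. Take a union bound over $i$, $j$ and such $s<t$.

\subsection{Main proof of Theorem~\ref{thm:refined}}

\begin{proof}
A good round must now also satisfy $t\ge e^6$, \eqref{eq:ellipsoid} and
\eqref{eq:counters}, and each of its oracle calls must succeed. The expected
number of other rounds is $\cO(n^2)$. Let $\bar\delta\triangleq\delta(\tau+2)$, so
that $\E\bar\delta\le\delta_B$ by concavity. A forced round $t\le\tau$ increments
a counter that is at most $q\bar\delta$, so there are at most $n(q\bar\delta+1)$
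such rounds. Define $\cT$, $X$ and $u_i$ as in Appendix~\ref{app:main}, leaving
out forced rounds. Then $R_{B,\varepsilon}(\pi)\le X+Dnq\delta_B+\cO(Dn^2)$.

\textbf{One round.}
Let $t\in\cT$, so that $N_i\ge q\delta(t)\ge1$ for all $i$. By
Proposition~\ref{prop:smooth}, Cauchy--Schwarz and \eqref{eq:ellipsoid}, every
$h:2^V\to[0,1]$ satisfies
\begin{equation}\label{eq:transfer}
\big|\E h(A(S;\bar\bw_t))-\E h(A(S;\bw^\star))\big|
\le\beta(S;\bar\bw_t)\wedge\beta(S;\bw^\star).
\end{equation}
Since $\beta$ is a weighted Euclidean seminorm of $(p_i)_i$, convexity gives
$\beta(S;\bw)\le\E\gamma(A(S;\bw))$. Subadditivity and monotonicity of $p_i$ give
$\beta(S;\bw)\le\sum_{j\in S}\beta(\{j\};\bw)\le|S|\beta(S;\bw)$. Also,
$p_i(S)^2\le\sum_{j\in S}p_i(\{j\})$ and \eqref{eq:counters} give
$n\beta(S;\bw^\star)\le\bonus_5(S)$. For each $r$, \eqref{eq:transfer} therefore
yields $\sigma\le f_r\le\sigma+2\bonus_r$. Whichever oracle call produced $S_t$,
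we have $\alpha\ls c_t(S_t)\le f_r(S_t)$, so
\[
\Delta(S_t)\le e_t+2\bonus_r(S_t),\qquad
e_t\triangleq\ls\big(c^\star(S_t)-c_t(S_t)\big).
\]
For $r=1,4$ we have $\gamma\le1$, and \eqref{eq:transfer} with $h=\gamma$ gives
\[
\bonus_1(S_t)/m\le\bonus_4(S_t)\le2n\,\E[\gamma(A_t)\mid\cF_t].
\]
Let $(O_t,N_{i,t})$ stand for $(A_t,N^\oplus_{i,t})$ if $r=1,4$, and for
$(S_t,N^\ominus_{i,t})$ if $r=5$. Using $1/N\le2/(N+1)$ in the first case and
$1\wedge8/N\le9/(N+1)$ in the second, we get
\[
\Delta(S_t)\le e_t+\E[Y_t\mid\cF_t],\qquad
Y_t\triangleq\sqrt{\sum_{i\in O_t}x_{i,t}^2},\qquad
x_{i,t}\triangleq\sqrt{\frac{36\,b_i\delta(t)}{N_{i,t}+1}}.
\]

\textbf{Self-bounding.}
For $y\ge0$ and $a>0$, we have $y\le a/4+2y^2/(y+a)$, as one sees by clearing the
denominator. Apply this with $y=Y_t$ and $a=\Delta(S_t)$. For $i\in O_t$, almost
surely $Y_t\ge x_{i,t}$ and $\Delta(S_t)\ge\Delta_i$. Hence
\begin{equation}\label{eq:euclid}
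\frac34X\le\E\sum_{t\in\cT}e_t
+2\sum_{i:\,b_i>0}\E\sum_{t\in\cT:\ i\in O_t}\frac{x_{i,t}^2}{x_{i,t}+\Delta_i}.
\end{equation}
Let $M_i$ be the number of terms in the innermost sum, and let
$h_i\triangleq36b_i\bar\delta/\Delta_i$. The $k$th term increases with $x_{i,t}$
and has $x_{i,t}^2\le h_i\Delta_i/k$. So that sum is at most
\[
\int_0^{M_i}\frac{h_i\Delta_i\,du}{\sqrt{h_i\Delta_iu}+\Delta_iu}
=2h_i\log\Big(1+\sqrt{\Delta_iM_i/h_i}\Big)
\le h_i\log(16\nu)+\frac{\Delta_iM_i}{8\nu},
\]
where we used $(1+\sqrt z)^2\le2(1+z)\le16\nu\,e^{z/(8\nu)}$. Since
$\Delta_i\E M_i\le X$, the last terms contribute at most $X/4$ to
\eqref{eq:euclid}.

For the costs, $\sum_i\Delta_iu_i\le mX$, so the argument for \eqref{eq:upper}
gives
\[
\E\sum_{t\in\cT}e_t\le4\ls\sqrt L\sum_i\sqrt{u_i}
\le4\ls\sqrt{LX\sum_i\frac m{\Delta_i}}
\le\frac X4+16(\ls)^2L\sum_i\frac m{\Delta_i}.
\]
Substituting both estimates into \eqref{eq:euclid} leaves
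\[
\frac X4\le\sum_i\frac{16\,m(\ls)^2L+72\,b_i\delta_B\log(16\nu)}{\Delta_i}.
\qedhere
\]
\end{proof}

\end{document}
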